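\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rad}{\mathcal{R}}

\title{A Short Proof of the Margin-Based Transfer Bound\\ for Meta Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta learning uses observed tasks to choose a feature embedding for tasks not yet seen. For $k$-class classification, Guan, Lu, Xiang and Hospedales bound the transfer risk, uniformly over embeddings, by the average empirical margin loss plus a VC-dimension term. We give a short elementary proof of this bound, with smaller constants and with $\sqrt{k}\ln k$ in place of $k$. The proof uses no Gaussian comparison, contraction inequality, covering number or entropy integral. It quotes only the Sauer--Shelah lemma and McDiarmid's inequality. The statement needs one correction: the original proof uses a dimension bound for two different classes, while the printed hypothesis names only one. We prove the theorem with both bounds, and show by a finite example that it is false with the printed one alone.
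\end{abstract}

\section{Introduction}

In meta-learning based multiclass classification (MLMC), a \emph{meta-learner} receives $n$ tasks, each with $k$ labels and $m$ examples, and selects a feature embedding. A \emph{base-learner} then fits a classifier for a new task on top of that embedding. When all tasks come from one \emph{environment} \cite{baxter}, the expected loss on the new task is called the \emph{transfer risk}.

The main theorem of Guan, Lu, Xiang and Hospedales \cite[Theorem~1]{guan} says that, for all embeddings at once, the transfer risk exceeds the average empirical margin loss by at most a confidence term plus $O\big(\frac{kb}{\rho}(\sqrt{v/m}+\sqrt{v/n})\big)$. Here $b$ bounds the scores, $\rho$ is the margin parameter and $v$ is a VC-dimension. Their proof passes through Gaussian complexity, Slepian's lemma, Dudley's integral and a quoted covering theorem. They close by asking whether a more concise analysis can give a similar or better bound.

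One point about the hypothesis must be settled first. In \cite{guan} the symbol $\Pi_1\F$ serves for two objects. One is the class of scores of a single classifier. The other, written $\Pi_1\F(\mathbf X)$, is the set of score vectors that an embedding produces across all $n$ tasks. The proof applies the dimension bound $v$ to both, but the statement in the main text assumes it only for the first. \textbf{Read in that literal way, the theorem is false.} We therefore give the second object its own dimension $w$. The case $w\le v$ is the theorem as its original proof uses it.

This paper makes three contributions.

\noindent\textbf{(1)} We prove a transfer bound for all values of $v$ and $w$ (Theorem~\ref{thm:main}). For $w\le v$ it implies the inequality of \cite{guan}, constants included, with no extra logarithm in $m$ or $n$.

\noindent\textbf{(2)} The proof rests on a single estimate (Theorem~\ref{thm:questions}), applied once within tasks and once across tasks. To prove it, we ask random threshold questions about the hypothesis that best fits a vector of random signs. This handles the margin, the $k$ labels and the VC-dimension together.

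\noindent\textbf{(3)} We show that the term $\sqrt{w/n}$ is necessary, even when $v=1$, the embeddings are linear projections and the base-learner minimizes the empirical loss (Theorem~\ref{thm:example}).

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:results} states the results and explains the strategy. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

\subsection{Learning Setup}

We use the model of \cite{guan}, and write $[N]=\{1,\dots,N\}$.

\medskip\noindent\textbf{Tasks and Samples}. Let $\mathcal X$ be the input space and $\mathcal Y=[k]$, with $k\ge2$. A task is a distribution $\mu$ on $\mathcal X\times\mathcal Y$, and a sample from it is $S=((x_i,y_i))_{i\in[m]}\sim\mu^m$.

\medskip\noindent\textbf{Algorithms}. Let $\F$ be a class of scoring functions $g:\mathcal X\times\mathcal Y\to[-b,b]$. We write $g(x)\in[-b,b]^k$ for the vector of scores at $x$. Each feature map $\varphi$ in a family $\D$, combined with the base-learner $f$, gives an algorithm $f_\varphi$ that sends a sample $S$ to a function $f_{\varphi(S)}\in\F$. Nothing more is assumed about these algorithms. As usual, the functions and suprema that we integrate are taken to be measurable.

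\medskip\noindent\textbf{Environments}. An environment $\varepsilon$ is a distribution over tasks. Drawing $\mu\sim\varepsilon$ and then $S\sim\mu^m$ defines a distribution $\hat\varepsilon$ over samples. The training data are $\mathbf S=(S^1,\dots,S^n)\sim\hat\varepsilon^{\,n}$, where $S^l=((x_i^l,y_i^l))_{i\in[m]}$.

\subsection{Margin Loss and Transfer Risk}

Fix $\rho>0$ and let $\Phi_\rho(t)=\min(1,\max(0,1-t/\rho))$. The margin loss of a score vector $z\in[-b,b]^k$ at a label $y$ is
\[
\ell(z,y)=\Phi_\rho\Big(z(y)-\max_{y'\ne y}z(y')\Big).
\]
The empirical loss and the transfer risk of $f_\varphi$ are
\[
\hat\ell_{f_\varphi}(S)=\frac1m\sum_{i=1}^m\ell\big(f_{\varphi(S)}(x_i),y_i\big),\qquad
R_\varepsilon(f_\varphi)=\E_{\mu\sim\varepsilon}\E_{S\sim\mu^m}\E_{(x,y)\sim\mu}\,\ell\big(f_{\varphi(S)}(x),y\big).
\]
The difference $|\ell(z,y)-\ell(z',y)|$ is at most $\frac2\rho\|z-z'\|_\infty$, because $\Phi_\rho$ is $\frac1\rho$-Lipschitz. It is also at most $2b/\rho$, because margins are at most $2b$ and so all losses lie in $[1-2b/\rho,1]$. Multiplying the two bounds gives
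\begin{equation}\label{eq:loss}
\big(\ell(z,y)-\ell(z',y)\big)^2\le\frac{4b}{\rho^2}\,\|z-z'\|_\infty .
\end{equation}

\subsection{VC-dimension and Rademacher Complexity}

\begin{defn}[VC-dimension]
The VC-dimension of a family of sets is the largest size of a finite set from which the family cuts out every subset. The VC-dimension of a class of real functions $h$ is that of the family of subgraphs $\{(x,\tau):\tau<h(x)\}$.
\end{defn}

\begin{defn}[Within-Task and Across-Task Dimensions]\label{def:vw}
Let $v$ be the VC-dimension of
\[
\Pi_1\F=\{x\mapsto g(x,y):g\in\F,\ y\in\mathcal Y\}.
\]
Let $w$ be the largest VC-dimension, over all $\mathbf S$ and $y$, of the following class of functions on $[n]\times[m]$:
\begin{equation}\label{eq:across}
\big\{(l,i)\mapsto f_{\varphi(S^l)}(x_i^l,y):\varphi\in\D\big\}.
\end{equation}
\end{defn}

The set $\Pi_1\F(\mathbf X)$ of \cite[Theorem~2]{guan} is the union over $y$ of the classes \eqref{eq:across}. If it always has dimension at most $v$, then $w\le v$. In every case $w\le\log_2|\D|$.

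\begin{defn}[Rademacher Complexity]
For a nonempty bounded set $A\subseteq\mathbb R^N$, let $\Rad(A)=\frac2N\E\sup_{u\in A}\langle\sigma,u\rangle$, where $\sigma$ is uniform on $\{-1,1\}^N$.
\end{defn}

\section{Theoretical Results}\label{sec:results}

We state the main theorem first, followed by the two results from which it is derived. \textbf{Complete proofs are in the supplementary material.}

\begin{thm}[\textbf{Transfer Bound with VC-dimension}]\label{thm:main}
Let $v$ and $w$ be as in Definition~\ref{def:vw}, and let $c_k=17\sqrt k\,(3+\ln k)$. For every environment $\varepsilon$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathbf S\sim\hat\varepsilon^{\,n}$, all $\varphi\in\D$ satisfy
\begin{equation}\label{eq:main}
R_\varepsilon(f_\varphi)\le\frac1n\sum_{l=1}^n\hat\ell_{f_\varphi}(S^l)+\sqrt{\frac{\ln(1/\delta)}{2n}}
+\frac{c_kb}{\rho}\Big(\sqrt{\frac vm}+\sqrt{\frac wn}\Big).
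\end{equation}
In particular, if $w\le v$, or merely $w\le46v$, then on the same event
\begin{equation}\label{eq:original}
R_\varepsilon(f_\varphi)\le\frac1n\sum_{l=1}^n\hat\ell_{f_\varphi}(S^l)+\sqrt{\frac{\ln(1/\delta)}{2n}}
+\Big(\frac{k}{\rho\sqrt m}+\frac{k}{\rho\sqrt n}\Big)(C_1\sqrt v+C_2),
\end{equation}
where $C_1=24\sqrt{2\pi}\,b\,(1+\sqrt{\ln(16e)}+2\sqrt2)$ and $C_2\ge0$ is arbitrary.
\end{thm}

Inequality \eqref{eq:original} is the conclusion of \cite[Theorem~1]{guan}, where $C_2$ is a universal positive multiple of $b$. A single feature map has $w=0$. Hence, for a feature map fixed in advance, \eqref{eq:original} holds under the printed hypothesis alone.

\subsection{Rademacher Complexity Transfer Bound for MLMC}

Following \cite{maurer09,guan}, we split the gap to be bounded into two terms:
\begin{equation}\label{eq:split}
\Big(R_\varepsilon(f_\varphi)-\E_{S\sim\hat\varepsilon}\,\hat\ell_{f_\varphi}(S)\Big)
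+\Big(\E_{S\sim\hat\varepsilon}\,\hat\ell_{f_\varphi}(S)-\frac1n\sum_{l=1}^n\hat\ell_{f_\varphi}(S^l)\Big).
\end{equation}
Routine symmetrization bounds each term by the complexity of a set of loss vectors.

\begin{thm}[\textbf{Transfer Bound with Rademacher Complexity}]\label{thm:rademacher}
Let
\[
A(S)=\big\{(\ell(g(x_i),y_i))_{i\in[m]}:g\in\F\big\},\qquad
B(\mathbf S)=\big\{(\hat\ell_{f_\varphi}(S^l))_{l\in[n]}:\varphi\in\D\big\}.
\]
With probability at least $1-\delta$, all $\varphi\in\D$ satisfy
\[
R_\varepsilon(f_\varphi)\le\frac1n\sum_{l=1}^n\hat\ell_{f_\varphi}(S^l)+\sqrt{\frac{\ln(1/\delta)}{2n}}
+\E\,\Rad(A(S))+\E\,\Rad(B(\mathbf S)).
\]
\end{thm}

\subsection{Random Question Bound for MLMC}

In both sets, each coordinate is an average margin loss over a block of examples. The set $A(S)$ has $m$ blocks of size one, and $B(\mathbf S)$ has $n$ blocks of size $m$. One estimate therefore covers both.

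\begin{thm}[\textbf{Random Question Bound}]\label{thm:questions}
Let $T$ be a nonempty set of arrays $a=(a_{li})_{l\in[N],i\in[r]}$ with entries $a_{li}\in[-b,b]^k$. Suppose that for each $y$ the class $\{(l,i)\mapsto a_{li}(y):a\in T\}$ has VC-dimension at most $d$. Fix labels $y_{li}$, and define $u(a)\in\mathbb R^N$ by $u(a)_l=\frac1r\sum_{i=1}^r\ell(a_{li},y_{li})$. Then
\[
\Rad(u(T))\le\frac{c_kb}{\rho}\sqrt{\frac dN}.
\]
\end{thm}

The idea is to take the array that correlates best with $\sigma$ and ask it $t$ random questions of the form ``which labels score above $\tau$ at position $(l,i)$?'' By the Sauer--Shelah lemma, the entropy of the answers grows only like $\ln t$. This has two consequences. First, the answers reveal little about $\sigma$. Second, the next answer is almost predictable, so the answers nearly determine the loss vector. A vector that is nearly determined by so little information about $\sigma$ cannot correlate much with $\sigma$.

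\subsection{Necessity of the Across-Task Dimension}

The proof in \cite{guan} bounds the covering numbers of $\Pi_1\F(\mathbf X)$ as if its elements were restrictions of functions in $\Pi_1\F$. This happens in the passage from their Theorem~2 to their Theorems~6 and~1. However, an element of $\Pi_1\F(\mathbf X)$ may use a different scoring function in every task. The next result shows that no other argument can fill this gap.

\begin{thm}[\textbf{Lower Bound}]\label{thm:example}
Let $k,M\ge2$ and $m,n\ge1$. There is a finite MLMC problem with $b=\rho=v=1$ and $w\le M$, whose feature maps are orthogonal projections and whose base-learner minimizes the empirical margin loss, such that the following hold.

\noindent{\rm(i)} If $M=2n$, then with probability one some $\varphi\in\D$ has average empirical loss $0$ and transfer risk at least $1/2$.

\noindent{\rm(ii)} If $M\le n$, then
$\E\max_{\varphi\in\D}\big(R_\varepsilon(f_\varphi)-\frac1n\sum_l\hat\ell_{f_\varphi}(S^l)\big)\ge\sqrt{M/(40n)}$.
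\end{thm}

In (i), fix $k$, $\delta$ and $C_2$, and let $m=n\to\infty$. The right side of \eqref{eq:original} tends to zero while the left side stays at least $1/2$. So the literal statement fails, whatever constants are used. Part (ii) shows that the order $\sqrt{w/n}$ in \eqref{eq:main} cannot be improved.

\section{Related Work}\label{sec:related}

The environment model is due to Baxter \cite{baxter}, and the splitting \eqref{eq:split} appears in Maurer's analysis of linear feature learning \cite{maurer09}. Using separate complexity measures within and across tasks is also established practice. For binary classification, Aliakbarpour et al.\ \cite{aliakbarpour} control the number of tasks by the pseudo-dimension of a class of empirical error functions, which plays the role of our $w$.

\medskip\noindent\textbf{Proofs through Covering Numbers}. Our proof shares symmetrization and McDiarmid's inequality with \cite{guan}, and differs in two ways. (1) To remove the loss and the labels, \cite{guan} passes to Gaussian complexity and uses Slepian's lemma, a contraction inequality and a lemma on maxima of classes. Here the pointwise inequality \eqref{eq:loss} suffices. (2) To reach the VC-dimension, \cite{guan} proves a Gaussian Massart lemma and Dudley's entropy bound, quotes the covering theorem \cite[Theorem~2.6.7]{vdvw}, and estimates the resulting integral. We keep only the Sauer--Shelah lemma, which is itself an ingredient of that covering theorem.

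Known methods can shorten stage (1), for example vector contraction \cite{maurer16} or covering the loss class directly. They still need stage (2): an entropy bound together with a covering or packing theorem \cite{dudley,pollard,haussler}. The simplified treatment of set systems by Csik\'os and Mustafa \cite{csikos} likewise proves a packing lemma and then chains through packings. Our argument still sums over geometric scales, and in that sense it is a chaining argument. The saving is that no net is constructed or counted: one entropy controls both factors in every term of the sum. A square-root dependence on $k$, up to logarithms of the sample size, is already known from the contraction inequality of Foster and Rakhlin \cite{foster}.

\medskip\noindent\textbf{Information-Theoretic Methods}. The individual steps in the proof of Theorem~\ref{thm:questions} have the following sources.
(i) Separating functions by random points and thresholds goes back to Dudley \cite{dudley} and Pollard \cite{pollard}.
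(ii) Step~2 is the level-one inequality on the cube; see \cite{talagrand}.
(iii) Step~3 bounds the error of a posterior sample by the information gain, as Haussler, Kearns and Schapire \cite{hks} did for VC classes. The same idea underlies the pinning lemma \cite{montanari,raghavendra}.
(iv) Chaining with mutual information is due to Asadi, Abbe and Verd\'u \cite{asadi}. Zhou, Tian and Liu \cite{zhou} allow random chains, and note that their method recovers the VC rate for binary classification. Closest to Step~4 is the preprint \cite{subgaussian}, which replaces the chain by posterior means under Gaussian noise and uses their orthogonality; see also Zadik \cite{zadik}.
Our contribution is to run these steps on one sequence of random questions, chosen to fit the multiclass margin loss.

\section{Conclusion and Future Work}\label{sec:conclusion}

The transfer bound of \cite{guan} follows from one elementary estimate, once its dimension hypothesis is imposed on both classes to which the original proof applies it. Without that correction the bound is false. We leave two questions open. \textbf{(i)} Can the factor $\ln k$ in \eqref{eq:main} be removed? \textbf{(ii)} How large is $w$ for the architectures and base-learners used in practice?

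\newpage
\appendix
\begin{center}\textbf{\large SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{app:aux} records three standard facts. Sections~\ref{app:rad}--\ref{app:vc} prove the transfer bound. Section~\ref{app:example}, which is independent of them, gives the counterexample.

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Sauer--Shelah \cite{sauer,shelah}]\label{lem:sauer}
Let $t\ge d\ge1$. A family of sets of VC-dimension at most $d$ cuts out at most $(et/d)^d$ subsets from any set of at most $t$ points.
\end{lemma}

\begin{lemma}[McDiarmid \cite{mcdiarmid}]\label{lem:mcd}
Let $\Delta$ be a function of $n$ independent variables that changes by at most $1/n$ when one variable is changed. Then $\Delta\le\E\Delta+\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[Symmetrization]\label{lem:sym}
For i.i.d.\ $Z_1,\dots,Z_N$ and a class $\mathcal H$ of $[0,1]$-valued functions,
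\[
\E\sup_{h\in\mathcal H}\Big(\E h(Z_1)-\frac1N\sum_{l=1}^Nh(Z_l)\Big)
\le\E\,\Rad\big(\{(h(Z_l))_{l\in[N]}:h\in\mathcal H\}\big).
\]
\end{lemma}
\begin{proof}
Let $(Z_l')$ be an independent copy of $(Z_l)$. By Jensen's inequality, the left side is at most $\E\sup_h\frac1N\sum_l(h(Z_l')-h(Z_l))$. Swapping $Z_l$ with $Z_l'$ preserves the joint law, so we may multiply the $l$-th term by an independent random sign $\sigma_l$. Splitting the supremum in two gives the claim.
\end{proof}

\section{Rademacher Complexity Transfer Bound}\label{app:rad}

\begin{proof}[Proof of Theorem~\ref{thm:rademacher}]
Since $f_{\varphi(S)}\in\F$, the first term of \eqref{eq:split} is, for every $\varphi$, at most
\[
\E_{\mu\sim\varepsilon}\E_{S\sim\mu^m}\sup_{g\in\F}\Big(\E_{(x,y)\sim\mu}\ell(g(x),y)-\frac1m\sum_{i=1}^m\ell(g(x_i),y_i)\Big).
\]
By Lemma~\ref{lem:sym}, applied for each $\mu$, this is at most $\E\,\Rad(A(S))$.

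Let $\Delta$ be the supremum over $\varphi$ of the second term. Lemma~\ref{lem:sym} with $Z_l=S^l$ gives $\E\Delta\le\E\,\Rad(B(\mathbf S))$. Losses lie in $[0,1]$, so replacing one $S^l$ changes $\Delta$ by at most $1/n$. Lemma~\ref{lem:mcd} completes the proof.
\end{proof}

\section{Random Question Bound}\label{app:questions}

\begin{proof}[Proof of Theorem~\ref{thm:questions}]
If $d=0$, then $T$ is a single array and $\Rad(u(T))=0$. Assume $d\ge1$, and write $\|\cdot\|$ for the Euclidean norm.

A \emph{question} is a uniformly random triple $(l,i,\tau)\in[N]\times[r]\times[-b,b]$. The \emph{answer} of an array $a$ is the set $\{y:\tau<a_{li}(y)\}$. Given $(l,i)$, two arrays $a,a'$ answer differently with probability at least $\|a_{li}-a'_{li}\|_\infty/(2b)$. Put $L^2=8Nb^2/\rho^2$. By convexity of the square and \eqref{eq:loss},
\begin{equation}\label{eq:separate}
\|u(a)-u(a')\|^2\le\frac{4b}{\rho^2r}\sum_{l,i}\|a_{li}-a'_{li}\|_\infty
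\le L^2\Pr[a\text{ and }a'\text{ answer differently}].
\end{equation}

Choose any $a_\sigma\in T$ for each $\sigma\in\{-1,1\}^N$, and put $U=u(a_\sigma)$. It suffices to bound $\frac2N\E\langle\sigma,U\rangle$ for every such choice.

Draw an infinite sequence of independent questions, independent of $\sigma$. Partition the cube $\{-1,1\}^N$ into \emph{cells} according to the answers of $a_\sigma$ to the first $t$ questions. Let $K_t$ be the cell containing $\sigma$, let $p_t=2^{-N}|K_t|$, and let $\E_t$ denote averaging over $K_t$. For fixed questions, the $\E_t$ are conditional expectations with respect to successively finer partitions. Define
\[
H_t=\E\ln(1/p_t),\qquad V_t=\E\|U-\E_tU\|^2,
\]
where $\E$ averages over both $\sigma$ and the questions. Then $H_0=0$, and $V_t$ is nonincreasing in $t$.

\medskip\noindent\emph{Step 1: the answers have small entropy.}
For fixed questions, the average of $1/p_t$ over $\sigma$ equals the number of cells. For $t\ge d$ this number is at most $(et/d)^{kd}$, by Lemma~\ref{lem:sauer} applied to each of the $k$ labels. Jensen's inequality gives
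\begin{equation}\label{eq:entropy}
H_t\le kd\ln(et/d)\qquad(t\ge d).
\end{equation}

\noindent\emph{Step 2: the answers reveal little about $\sigma$.}
Let $\theta=\E_t\sigma$ be the mean of the cell $K_t$. By Jensen's inequality, and then by extending the sum to the whole cube,
\[
e^{\|\theta\|^2}\le\frac1{|K_t|}\sum_{\xi\in K_t}e^{\langle\theta,\xi\rangle}
\le\frac1{p_t}\prod_{l=1}^N\cosh\theta_l\le\frac1{p_t}\,e^{\|\theta\|^2/2}.
\]
Taking logarithms and expectations, we obtain
\begin{equation}\label{eq:mean}
\E\|\E_t\sigma\|^2\le2H_t.
\end{equation}

\noindent\emph{Step 3: the answers nearly determine $U$.}
Draw $\sigma'$ uniformly from $K_t$, using fresh randomness. Given $K_t$, the points $\sigma$ and $\sigma'$ are independent and uniform on it, so $2V_t=\E\|u(a_\sigma)-u(a_{\sigma'})\|^2$. Question $t+1$ is independent of $(\sigma,\sigma')$, and the two arrays answer it differently exactly when $\sigma'\notin K_{t+1}$. By \eqref{eq:separate} and $1-x\le\ln(1/x)$,
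\[
2V_t\le L^2\Pr[\sigma'\notin K_{t+1}]=L^2\,\E\Big(1-\frac{p_{t+1}}{p_t}\Big)\le L^2(H_{t+1}-H_t).
\]
The first inequality gives $2V_0\le L^2$. Summing over the times $0,\dots,t-1$ and using that $V$ is nonincreasing gives
\begin{equation}\label{eq:variance}
2V_t\le L^2H_t/t\qquad(t\ge1).
\end{equation}

\noindent\emph{Step 4: summation.}
For $s\le t$, the operator $\E_t$ is self-adjoint and $\E_t\E_s=\E_s$. Hence, by Cauchy--Schwarz and \eqref{eq:mean},
\begin{equation}\label{eq:increment}
\E\langle\sigma,\E_tU-\E_sU\rangle=\E\langle\E_t\sigma,U-\E_sU\rangle\le\sqrt{2H_tV_s}.
\end{equation}
For $j\ge0$, put $t_j=4^jkd$ and $h_j=\ln(ek)+j\ln4$. By \eqref{eq:entropy} and \eqref{eq:variance},
\[
H_{t_j}\le kd\,h_j,\qquad 2V_{t_j}\le L^24^{-j}h_j.
\]
In particular, $\E_{t_j}U\to U$ in mean square. Also $\E\langle\sigma,\E_0U\rangle=0$, since $\E_0U$ is constant. Summing \eqref{eq:increment} along the times $0,t_0,t_1,\dots$ and using $1\le h_j\le h_{j+1}$, we get
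\[
\E\langle\sigma,U\rangle\le L\sqrt{kd}\,\Big(h_0+\sum_{j\ge0}2^{-j}h_{j+1}\Big)
=L\sqrt{kd}\,\big(3\ln(ek)+4\ln4\big)\le3L\sqrt{kd}\,(3+\ln k).
\]
Multiplying by $2/N$ proves the theorem, because $6\sqrt8<17$.
\end{proof}

\section{VC-dimension Transfer Bound}\label{app:vc}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:questions} twice. For $A(S)$, take $(N,r,d)=(m,1,v)$ and the arrays $a_{l1}=g(x_l)$, $g\in\F$. For $B(\mathbf S)$, take $(N,r,d)=(n,m,w)$ and the arrays $a_{li}=f_{\varphi(S^l)}(x_i^l)$, $\varphi\in\D$. With the observed labels, this gives
\[
\Rad(A(S))\le\frac{c_kb}{\rho}\sqrt{\frac vm},\qquad
\Rad(B(\mathbf S))\le\frac{c_kb}{\rho}\sqrt{\frac wn}
\]
for all $S$ and $\mathbf S$. Theorem~\ref{thm:rademacher} now yields \eqref{eq:main}. Finally, $\ln k\le2(\sqrt k-1)$ implies $c_k\le51k$, and $51\sqrt{46}\,b<346\,b<C_1$. So \eqref{eq:main} implies \eqref{eq:original} whenever $w\le46v$.
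\end{proof}

\section{Necessity of the Across-Task Dimension}\label{app:example}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $\mathcal X\subset\mathbb R^{M\times k}$ consist of the zero matrix and the matrix units $e_{jy}$. Put $g_j(x,y)=x_{jy}$, $\F=\{0,g_1,\dots,g_M\}$ and $b=\rho=1$. The class $\Pi_1\F$ consists of the zero function and indicators of single points, so $v=1$.

For $J\subseteq[M]$, let $\varphi_J$ set all rows outside $J$ to zero, and let $\D$ consist of these $2^M$ projections. Then $w\le M$. Given the transformed sample $((\varphi_J(x_i),y_i))_{i\in[m]}$, the base-learner picks the $g_j$ with the least empirical margin loss, breaking ties by index. The resulting scoring function is $(x,y)\mapsto g_j(\varphi_J(x),y)$. It equals either $g_j$ or $0$, so it belongs to $\F$.

Task $\mu_j$ produces $(e_{jy},y)$ with $y$ uniform on $[k]$, and the environment is uniform on $\mu_1,\dots,\mu_M$. Consider $\varphi_J$ on task $\mu_j$. If $j\in J$, then $g_j$ has loss $0$ on every example and each other candidate has loss $1$. The training and test losses are then both $0$. If $j\notin J$, then all inputs are mapped to zero, all margins vanish, and both losses are $1$. Writing $n_j$ for the number of training tasks equal to $\mu_j$, we have
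\[
R_\varepsilon(f_{\varphi_J})=1-\frac{|J|}{M},\qquad
\frac1n\sum_{l=1}^n\hat\ell_{f_{\varphi_J}}(S^l)=1-\sum_{j\in J}\frac{n_j}{n}.
\]

(i) Take $J=\{j:n_j>0\}$. The empirical loss is $0$, and $|J|\le n=M/2$ gives transfer risk at least $1/2$.

(ii) The largest gap over $J$ is $\frac12\sum_j|n_j/n-1/M|$. Its expectation is $\frac{M}{2n}\E|Z|$, where $Z=n_1-n/M$ is a centered binomial variable with variance $\nu^2\ge n/(2M)\ge1/2$. Its fourth moment satisfies $\E Z^4\le3\nu^4+\nu^2\le5\nu^4$. H\"older's inequality gives $\nu^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$, so $\E|Z|\ge\nu/\sqrt5$. The expected gap is therefore at least $\sqrt{M/(40n)}$.
\end{proof}

\end{document}
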